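\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\Riskhat}{\hat{\mathrm{R}}}
\newcommand{\z}{\mathbf{z}}

\title{Wasserstein-Based Generalisation Bounds\\ via a Single-Observation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayesian bounds with a Wasserstein distance can certify deterministic predictors on continuous spaces, where the Kullback-Leibler (KL) divergence is typically infinite.
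Viallard, Haddouche, \c{S}im\c{s}ekli and Guedj obtained four such bounds for Lipschitz, possibly heavy-tailed losses, in batch and in online learning.
Their proofs import two families of mixture supermartingales from the KL theory.
We show that neither the mixtures nor the second family is needed.
All four bounds follow by summing one inequality about a single observation, which we prove from scratch in a few lines.
Nothing is lost: {\it (i)} no assumption is added, {\it (ii)} the variance terms become one-sided, and {\it (iii)} with $K$ data-dependent priors, $\ln(K/\delta)$ improves to $\ln(1/\delta)$.
\end{abstract}

\section{Introduction}

A generalisation bound tells how much worse a predictor can be on fresh data than on its training sample.
Given a predictor space $\Hc$, a data space $\Zc$ and a loss $\ell:\Hc\times\Zc\to\R$, it compares the \emph{population risk} $\Risk_\mu(h)=\EE_{\z\sim\mu}\ell(h,\z)$ with the \emph{empirical risk} $\Riskhat_\Sc(h)=\frac1m\sum_{i=1}^m\ell(h,\z_i)$ of a sample $\Sc\sim\mu^m$.
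In PAC-Bayes theory, the difference is averaged under a \emph{posterior} $\rho$ and controlled by the discrepancy between $\rho$ and a \emph{prior} $\pi$.

The traditional discrepancy is the KL divergence.
Amit et al.~\cite{amit} replaced it by integral probability metrics, among them the Wasserstein distance, for bounded losses.
Viallard et al.~\cite{vhsg} then reached heavy-tailed losses, data-dependent priors and online learning.
Later works interpolate between KL and Wasserstein~\cite{interp} or allow general transport costs~\cite{beck}, but their general theorems require bounded losses.
For the heavy-tailed results of~\cite{vhsg}, we know of no proof other than the original one.

That proof follows the supermartingale recipe of~\cite{hg,chugg}: attach an exponential supermartingale to each predictor, show that its mixture under the priors is again a supermartingale, and apply Ville's inequality.
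This is carried out four times, with the process of Bercu and Touati~\cite{bt} for real-valued losses and with a different process from~\cite{chugg} for non-negative ones.

\textbf{Contributions.}
We give one short, self-contained proof of the main results of~\cite{vhsg}, namely their Theorems 1 to 4.
\begin{enumerate}[label={\it (\roman*)}]
\item \emph{No mixtures.}
The KL change of measure leaves a term $\ln\EE_\pi\exp(\cdot)$, which is why mixtures arise in that theory.
A coupling leaves only the linear term $\EE_\pi[\cdot]$.
We therefore average over the prior first, and the probabilistic step concerns one centred real random variable.
\item \emph{No second argument for non-negative losses.}
We charge an observation only when its loss falls below the mean.
A non-negative loss cannot fall by more than its mean, so this case becomes a corollary of the real-valued one, with no loss in the constant.
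\item \emph{No union bound.}
The blocks of the batch setting are merged by convexity, which removes $K$ from the logarithm.
\end{enumerate}
The scalar tools are classical, and we credit them in Section~\ref{sec:batch}.
What we contribute is the reduction of the four theorems to a single use of these tools.

\textbf{Outline.}
Section~\ref{sec:framework} fixes the notation.
Section~\ref{sec:bounds} states the bounds and compares the two proofs.
Appendix~\ref{sec:proofs} gives the complete argument, which invokes no result from the papers above.

\section{Framework}\label{sec:framework}

\textbf{Assumptions.}
As in~\cite{vhsg}, $(\Hc,d)$ is a Polish space, and $\ell$ is measurable in $\z$ and $L$-Lipschitz in $h$ for some $L>0$.
We write $\Mc(\Hc)$ for the Borel probability measures on $\Hc$.
Priors are stochastic kernels from the data to $\Hc$, and $\pi_{i,\Sc}$ is the value of the $i$-th prior at $\Sc$.
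The (conditional) risk of each predictor is finite, as it must be for the statements to make sense.
A bound whose right-hand side is $+\infty$ counts as true; otherwise, the proof shows that its left-hand side is well defined.

\textbf{Definitions.}
Let $x_\pm=\max(\pm x,0)$ and $x_\pm^2=(x_\pm)^2$.
For a law $\nu$ on $\Zc$, we define the \emph{gap}, the \emph{variance} and the \emph{one-sided variance term} by
\begin{gather*}
g_\nu(h,\z)=\Risk_\nu(h)-\ell(h,\z),\qquad
\sigma^2_\nu(h)=\EE_{\z\sim\nu}\big[g_\nu(h,\z)^2\big],\\
U_\nu(h,\z)=g_\nu(h,\z)_+^2+\EE_{\z'\sim\nu}\big[g_\nu(h,\z')_-^2\big].
\end{gather*}
Dropping the positive and negative parts gives
\begin{equation}\label{eq:U-general}
U_\nu(h,\z)\le\big(\ell(h,\z)-\Risk_\nu(h)\big)^2+\sigma_\nu^2(h).
\end{equation}
If $\ell\ge0$, then $g_\nu(h,\z)_+\le\Risk_\nu(h)$, and so
\begin{equation}\label{eq:U-nonneg}
U_\nu(h,\z)\le\Risk_\nu(h)^2+\sigma_\nu^2(h)=\EE_{\z'\sim\nu}\big[\ell(h,\z')^2\big].
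\end{equation}

\textbf{Batch setting.}
A fixed partition of the indices splits $\Sc\sim\mu^m$ into non-empty blocks $\Sc_1,\dots,\Sc_K$.
The prior $\pi_{i,\Sc}$ may depend on every block except $\Sc_i$.

\textbf{Online setting.}
The sequence $(\z_i)_{i\ge1}$ has an arbitrary law and is adapted to a filtration $(\Fc_i)_{i\ge0}$.
The prior $\pi_{i,\Sc}$ is $\Fc_{i-1}$-measurable; we do not need the absolute continuity condition imposed on the priors in~\cite{vhsg}.
We denote by $\mu_i$ the conditional law of $\z_i$ given $\Fc_{i-1}$, so that $\Risk_{\mu_i}(h)=\EE[\ell(h,\z_i)\mid\Fc_{i-1}]$.\footnote{This requires no assumption on $\Zc$. Keeping the filtration and the priors, replace $\z_i$ by the $L$-Lipschitz function $\ell(\cdot,\z_i)$. Through their values on a countable dense subset of $\Hc$, such functions form a closed subset of $\R^{\mathbb N}$, on which regular conditional laws exist.}

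\textbf{Wasserstein distance.}
For $\rho,\pi\in\Mc(\Hc)$, we set $\W(\rho,\pi)=\inf_\gamma\EE_{(h,h')\sim\gamma}d(h,h')$, where $\gamma$ ranges over the couplings of $\rho$ and $\pi$.
This definition is all that we use from optimal transport.

\section{PAC-Bayesian bounds with a Wasserstein distance}\label{sec:bounds}

The numbering follows~\cite{vhsg}: each of Theorems~\ref{thm:batch} to~\ref{thm:online-nn} implies the theorem with the same number there.

\subsection{Batch learning with {\it i.i.d.}\ data}\label{sec:batch}

We begin with real-valued losses.

\begin{theorem}\label{thm:batch}
Let $\ell$ be $L$-Lipschitz, $\delta\in(0,1]$ and $\lambda_1,\dots,\lambda_K>0$.
With probability at least $1-\delta$, every $\rho\in\Mc(\Hc)$ satisfies
\begin{multline*}
\EE_{h\sim\rho}\big[\Risk_\mu(h)-\Riskhat_\Sc(h)\big]
\le\sum_{i=1}^K\frac{2|\Sc_i|L}{m}\W(\rho,\pi_{i,\Sc})\\
+\frac1m\sum_{i=1}^K\bigg(\frac{\ln(1/\delta)}{\lambda_i}
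+\frac{\lambda_i}{2}\sum_{\z\in\Sc_i}\EE_{h\sim\pi_{i,\Sc}}U_\mu(h,\z)\bigg).
\end{multline*}
\end{theorem}

The proof is in Appendix~\ref{sec:proof-batch}.
Substituting \eqref{eq:U-nonneg} and tuning the $\lambda_i$ (Appendix~\ref{sec:proof-nn}) gives the bound for non-negative losses.

\begin{theorem}\label{thm:batch-nn}
Let $\ell$ be non-negative and $L$-Lipschitz, with $\EE_{h\sim\pi_{i,\Sc}}\EE_{\z\sim\mu}[\ell(h,\z)^2]\le1$ for all $i$ and $\Sc$, and let $\delta\in(0,1]$.
With probability at least $1-\delta$, every $\rho\in\Mc(\Hc)$ satisfies
\[
\EE_{h\sim\rho}\big[\Risk_\mu(h)-\Riskhat_\Sc(h)\big]
\le\sum_{i=1}^K\frac{2|\Sc_i|L}{m}\W(\rho,\pi_{i,\Sc})
+\sum_{i=1}^K\frac{\sqrt{2|\Sc_i|\ln(1/\delta)}}{m}.
\]
\end{theorem}

\textbf{Ideas of the proof.}
Fix one observation $\z$ and its prior $\pi$.
By coupling, the gap of any posterior at $\z$ is at most $2L\W(\rho,\pi)+X$, where $X=\EE_{h\sim\pi}g_\mu(h,\z)$ is centred and does not involve $\rho$.
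This variable may have no exponential moment, but
\begin{equation}\label{eq:scalar}
e^{x-x_+^2/2}\le1+x+x_-^2/2\qquad(x\in\R)
\end{equation}
supplies one at the price of the term $U_\mu$.
It remains to sum over the observations and to apply Markov's inequality once.

\textbf{Analysis of the bounds.}
By \eqref{eq:U-general},
\[
\sum_{\z\in\Sc_i}U_\mu(h,\z)\le\sum_{\z\in\Sc_i}\big(\ell(h,\z)-\Risk_\mu(h)\big)^2+|\Sc_i|\,\sigma^2_\mu(h),
\]
and the right-hand side is the term $\hat V_{|\Sc_i|}(h)+V_{|\Sc_i|}(h)$ of~\cite{vhsg}.
Making this replacement and enlarging $\ln(1/\delta)$ to $\ln(K/\delta)$ turns Theorem~\ref{thm:batch} into~\cite[Theorem 1]{vhsg}.
The replacement doubles the expected variance term, since $U_\mu(h,\z)$ has mean $\sigma_\mu^2(h)$.
Enlarging the logarithm likewise turns Theorem~\ref{thm:batch-nn} into~\cite[Theorem 2]{vhsg}.

\textbf{Comparison with earlier work.}
Table~\ref{tab:tools} lists the tools of the two proofs.
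The first three rows are the substantial savings.
The last two are routine: \cite{vhsg} needs only the easy half of the duality, and Markov's inequality suffices at a fixed sample size.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs of Theorems 1 to 4. Lemma numbers are those quoted in~\cite{vhsg}.}\label{tab:tools}
\medskip
\begin{tabular}{lll}
\toprule
Task & Proof in~\cite{vhsg} & This proof\\
\midrule
Batch priors & mixture supermartingale \cite[Lemma 2.2]{hg} & average first\\
Online priors & mixture over $\Hc^m$ \cite[Lemma 3.2]{hg} & the same average\\
Non-negative losses & second process \cite[Lemmas A.2, B.1]{chugg} & corollary, by \eqref{eq:U-nonneg}\\
Real-valued losses & Bercu--Touati process \cite{bt} & \eqref{eq:scalar}, proved in two lines\\
Change of measure & Kantorovich--Rubinstein duality & definition of $\W$\\
Tail bound & Ville's inequality, union bound & Markov's inequality, convexity\\
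\bottomrule
\end{tabular}
\end{table}

Several ideas are borrowed.
The passage from the posterior to the priors at a cost $2L\W$ is that of~\cite{vhsg}.
Their Appendix B.3 also applies McDiarmid's inequality directly to the prior average, to get a better constant for losses in $[0,1]$.
We do not revisit that variant, but our argument extends its order of operations to heavy tails.
Inequality \eqref{eq:scalar} is a known one-sided refinement of the estimate behind~\cite{bt}; see Delyon~\cite{delyon} and the survey~\cite{howard}.
When $\Hc$ is a point and $K=1$, Theorem~\ref{thm:batch} is the corresponding self-normalised inequality, and Theorem~\ref{thm:batch-nn} is Maurer's lower tail bound~\cite{maurer}.
Merging dependent sums by convexity goes back to Hoeffding~\cite[Section 5]{hoeffding}.
Janson~\cite{janson} used it with unequal weights, and Blum, Kalai and Langford~\cite{bkl} used convexity in the same way for cross-validation.

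\subsection{Online learning}\label{sec:online}

The online bounds come from the same single-observation inequality, applied with $\mu_i$ in place of $\mu$.

\begin{theorem}\label{thm:online}
Let $\ell$ be $L$-Lipschitz, $\delta\in(0,1]$ and $\lambda>0$.
With probability at least $1-\delta$, every $(\rho_1,\dots,\rho_m)\in\Mc(\Hc)^m$ satisfies
\[
\sum_{i=1}^m\EE_{h\sim\rho_i}\big[\Risk_{\mu_i}(h)-\ell(h,\z_i)\big]
\le2L\sum_{i=1}^m\W(\rho_i,\pi_{i,\Sc})
+\frac\lambda2\sum_{i=1}^m\EE_{h\sim\pi_{i,\Sc}}U_{\mu_i}(h,\z_i)
+\frac{\ln(1/\delta)}{\lambda}.
\]
\end{theorem}

\begin{theorem}\label{thm:online-nn}
Let $\ell$ be non-negative and $L$-Lipschitz, with $\EE_{h\sim\pi_{i,\Sc}}\EE_{\z\sim\mu_i}[\ell(h,\z)^2]\le1$ almost surely for all $i$, and let $\delta\in(0,1]$.
With probability at least $1-\delta$, every $(\rho_1,\dots,\rho_m)\in\Mc(\Hc)^m$ satisfies
\[
\frac1m\sum_{i=1}^m\EE_{h\sim\rho_i}\big[\Risk_{\mu_i}(h)-\ell(h,\z_i)\big]
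\le\frac{2L}{m}\sum_{i=1}^m\W(\rho_i,\pi_{i,\Sc})+\sqrt{\frac{2\ln(1/\delta)}{m}}.
\]
\end{theorem}

The proofs are in Appendices~\ref{sec:proof-online} and~\ref{sec:proof-nn}.

\textbf{Analysis of the bounds.}
For $\nu=\mu_i$ and $\z=\z_i$, the right-hand side of \eqref{eq:U-general} is the term $\hat V_i(h,\z_i)+V_i(h)$ of~\cite{vhsg}, so Theorem~\ref{thm:online} implies their Theorem 3.
Theorem~\ref{thm:online-nn} is their Theorem 4.
Although their Theorem 3 is stated for a fixed $m$, its proof covers all $m$ simultaneously.
We recover this as well, at the end of Appendix~\ref{sec:proof-online}.

\section{Conclusion and perspectives}

The four bounds of~\cite{vhsg} reduce to a coupling and one scalar inequality, applied to one observation at a time.
The proof also shows where there is room for improvement.
The transport cost is paid separately at each observation, so its coefficient does not decrease with $m$.
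A decreasing coefficient calls for cancellation between observations, which \cite{amit,interp,beck} obtain for bounded losses by controlling the complexity of $\Hc$.

\appendix

\section{Proofs}\label{sec:proofs}

Appendix~\ref{sec:proof-lemma} treats one observation.
Appendices~\ref{sec:proof-batch} and~\ref{sec:proof-online} sum the result, and Appendix~\ref{sec:proof-nn} specialises it to non-negative losses.

\subsection{The single-observation inequality}\label{sec:proof-lemma}

\begin{lemma}\label{lem:one}
Let $\nu$ be a law on $\Zc$ under which every $\ell(h,\cdot)$ is integrable, and let $\pi\in\Mc(\Hc)$ and $\lambda>0$.
There are a function $D=D_{\nu,\pi,\lambda}:\Zc\to\R$ with $\EE_{\z\sim\nu}e^{\lambda D(\z)}\le1$ and a $\nu$-null set $N$ such that, for all $\z\notin N$ and all $\rho\in\Mc(\Hc)$,
\begin{equation}\label{eq:one}
\EE_{h\sim\rho}g_\nu(h,\z)\le2L\W(\rho,\pi)+\frac\lambda2\EE_{h\sim\pi}U_\nu(h,\z)+D(\z).
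\end{equation}
\end{lemma}

\begin{proof}
Write $g=g_\nu$ and $v=\EE_{\pi\otimes\nu}[g_-^2]$.
If $v=\infty$, the right-hand side of \eqref{eq:one} is infinite, and we take $D=0$ and $N=\emptyset$.
Suppose that $v<\infty$.

\medskip\noindent\textbf{Step 1: Average over the prior.}
Each $g(h,\cdot)$ is centred, so $\EE_{\pi\otimes\nu}|g|=2\EE_{\pi\otimes\nu}[g_-]<\infty$.
By Fubini's theorem, $X(\z)=\EE_{h\sim\pi}g(h,\z)$ converges absolutely outside a $\nu$-null set $N$, on which we put $X=0$, and $\EE_\nu X=0$.
Define
\[
D=X-\frac\lambda2\big(X_+^2+v\big).
\]
Jensen's inequality for the convex functions $x_+^2$ and $x_-^2$ gives
\begin{equation}\label{eq:jensen}
X(\z)_+^2+v\le\EE_{h\sim\pi}U_\nu(h,\z)
\qquad\text{and}\qquad
\EE_\nu\big[X_-^2\big]\le v.
\end{equation}

\noindent\textbf{Step 2: Couple.}
Let $\z\notin N$; we may assume that $\W(\rho,\pi)<\infty$.
The function $g(\cdot,\z)$ is $2L$-Lipschitz, as a difference of two $L$-Lipschitz functions.
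Hence, for every coupling $\gamma$ of $\rho$ and $\pi$ with finite cost,
\[
\EE_{h\sim\rho}g(h,\z)
=X(\z)+\EE_{(h,h')\sim\gamma}\big[g(h,\z)-g(h',\z)\big]
\le X(\z)+2L\EE_{(h,h')\sim\gamma}d(h,h'),
\]
and all these integrals converge absolutely.
Taking the infimum over $\gamma$ and using the first part of \eqref{eq:jensen} proves \eqref{eq:one}.

\medskip\noindent\textbf{Step 3: Bound the exponential moment.}
For $u\ge0$, integrating $1-t\le\frac1{1+t}$ and $1-t\le e^{-t}$ over $[0,u]$ yields $e^{u-u^2/2}\le1+u$ and $e^{-u}\le1-u+u^2/2$.
These are the cases $x=u$ and $x=-u$ of \eqref{eq:scalar}.
We apply \eqref{eq:scalar} to $x=\lambda X$, then use $\EE_\nu X=0$ and the second part of \eqref{eq:jensen}:
\[
\EE_\nu e^{\lambda D}
\le e^{-\lambda^2v/2}\,\EE_\nu\Big[1+\lambda X+\frac{\lambda^2}{2}X_-^2\Big]
\le e^{-\lambda^2v/2}\Big(1+\frac{\lambda^2v}{2}\Big)\le1.\qedhere
\]
\end{proof}

The objects $v$, $N$, $X$ and $D$ are defined by integrals against $\nu$ and $\pi$.
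They are therefore jointly measurable when $\nu$ and $\pi$ are stochastic kernels, and the lemma can be applied conditionally.

\subsection{Proof of Theorem~\ref{thm:batch}}\label{sec:proof-batch}

\begin{proof}
Let $Y_i=\sum_{\z\in\Sc_i}D_{\mu,\pi_{i,\Sc},\lambda_i}(\z)$.
Given the other blocks, $\pi_{i,\Sc}$ is fixed and the points of $\Sc_i$ are independent with law $\mu$.
By Lemma~\ref{lem:one}, $\EE e^{\lambda_iY_i}\le1$, and almost surely \eqref{eq:one} holds at each of these points for all $\rho$.
Put $\Lambda=\sum_{i=1}^K1/\lambda_i$.
The weights $1/(\Lambda\lambda_i)$ sum to one, so by convexity
\[
\EE\exp\bigg(\frac1\Lambda\sum_{i=1}^KY_i\bigg)
\le\sum_{i=1}^K\frac{1}{\Lambda\lambda_i}\EE e^{\lambda_iY_i}\le1.
\]
By Markov's inequality, $\sum_iY_i\le\Lambda\ln(1/\delta)$ with probability at least $1-\delta$.
On this event, which does not involve $\rho$, sum \eqref{eq:one} over the $m$ observations and divide by $m$.
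\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}\label{sec:proof-online}

\begin{proof}
Let $D_i=D_{\mu_i,\pi_{i,\Sc},\lambda}(\z_i)$, which is $\Fc_i$-measurable.
Given $\Fc_{i-1}$, the measures $\mu_i$ and $\pi_{i,\Sc}$ are fixed and $\z_i$ has law $\mu_i$.
By Lemma~\ref{lem:one}, $\EE[e^{\lambda D_i}\mid\Fc_{i-1}]\le1$, and almost surely \eqref{eq:one} holds at $\z_i$ for all $\rho$.
The tower property gives $\EE e^{\lambda(D_1+\dots+D_m)}\le1$.
By Markov's inequality, $\sum_iD_i\le\ln(1/\delta)/\lambda$ with probability at least $1-\delta$.
On this event, sum \eqref{eq:one} over $i$, with $\rho=\rho_i$.
\end{proof}

\textbf{All horizons at once.}
For an infinite stream, we use the usual stopping argument.
Let $\tau$ be the first $n$ such that $D_1+\dots+D_n>\ln(1/\delta)/\lambda$.
Since $\{\tau\ge i\}\in\Fc_{i-1}$, the moment bound above also holds for the variables $D_i\mathbf 1_{\{\tau\ge i\}}$, and it gives $\mathbb P(\tau\le m)\le\delta$ for every $m$.
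Thus $\tau=\infty$ with probability at least $1-\delta$, and on that event the bound holds for all $m$.

\subsection{Proof of Theorems~\ref{thm:batch-nn} and~\ref{thm:online-nn}}\label{sec:proof-nn}

\begin{proof}
There is nothing to prove if $\delta=1$, so let $\delta<1$.
By \eqref{eq:U-nonneg} and the moment assumption, each prior average of $U$ in Theorems~\ref{thm:batch} and~\ref{thm:online} is at most $1$.
Moreover,
\[
\frac{\ln(1/\delta)}{\lambda}+\frac{\lambda n}{2}=\sqrt{2n\ln(1/\delta)}
\qquad\text{for}\qquad\lambda=\sqrt{\frac{2\ln(1/\delta)}{n}}.
\]
Choosing each $\lambda_i$ in this way with $n=|\Sc_i|$ in Theorem~\ref{thm:batch} gives Theorem~\ref{thm:batch-nn}.
Choosing $\lambda$ with $n=m$ in Theorem~\ref{thm:online} and dividing by $m$ gives Theorem~\ref{thm:online-nn}.
\end{proof}

\end{document}
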